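# A parameter-free extragradient algorithm for non-Lipschitz monotone variational inequalities in $q$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an extragradient algorithm for solvable variational inequalities in smooth $q$-uniformly convex Banach spaces, $q\ge2$. The mapping is monotone, hemicontinuous and bounded on bounded sets. The algorithm has no line search and no parameter other than $q$, and it converges strongly to the generalized projection of the starting point onto the solution set. Under an error bound, we estimate the distance to this limit in terms of the error bound and a modulus of continuity of the mapping, neither of which is known to the algorithm. For a Hölder exponent $\nu\in[0,1]$ and an error bound exponent $\theta\in(0,1]$, the distance after $n$ evaluations of the mapping is $O(n^{-\varkappa})$, where
$$\varkappa=\frac{\theta(1+\nu)}{q\,(q+\theta(q-1-\nu))}.$$
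Under a normalization of the two moduli, our estimate is worst-case optimal among deterministic methods when only evaluations are counted. Optimality holds up to constants in every infinite-dimensional smooth $2$-uniformly convex space, and up to a logarithmic factor in $\ell_q$ and $L_q[0,1]$ for $q>2$.

**MSC:** 47J20; 47J25; 90C25; 90C60

**Keywords:** Variational inequalities; Extragradient method; Monotone mapping; Strong convergence; Error bound

## 1 Introduction

Variational inequalities go back to Hartman and Stampacchia [1] and give a common form to problems of optimization, mechanics and equilibrium. Korpelevich [2] solved monotone Lipschitz problems by the extragradient method. Censor et al. [3] replaced its second projection by a projection onto a half-space. Cai et al. [4] added a Halpern step and obtained strong convergence in Banach spaces. Ma [5] gave a self-adaptive version for Lipschitz mappings in $2$-uniformly convex spaces, which was extended to pseudomonotone mappings in [6]. Line searches allow one to weaken the Lipschitz condition [7]. These strong convergence theorems give no rate.

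Known rates mostly concern other quantities. Anchored methods control the residual of Lipschitz problems in Hilbert spaces [8–10]. Universal methods control a gap function without knowledge of the smoothness of the mapping [11, 12], and gap functions for the selection of a solution are studied in [13]. The closest published estimate of the distance to the limit that we know is due to Barros et al. [14]. It concerns Halpern iterations for best approximation problems under a Hölder error bound.

In this paper we strengthen the main theorem of [5], by means of a different algorithm, in three ways.

* Strong convergence holds in every smooth $q$-uniformly convex space, for solvable problems with a monotone hemicontinuous mapping that is bounded on bounded sets (Theorem 2).
* Under an error bound, the same algorithm has an explicit rate in norm. It adapts to the modulus of continuity and to the error bound at once, with no logarithmic loss (Theorem 3).
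* For suitably normalized moduli, no deterministic method has a better worst-case rate. This holds up to constants in infinite-dimensional smooth $2$-uniformly convex spaces, and up to a logarithm in $\ell_q$ and $L_q[0,1]$, $q>2$ (Theorem 4).

For a Lipschitz mapping in a Hilbert space, $\varkappa=\theta/2$. This is the exponent given by the classical Tikhonov estimate with parameter $1/n$. Our main concern is the non-Lipschitz case, the case $q>2$, and the fact that one algorithm serves for all moduli. The price is that our subproblems involve the intersection of the feasible set with a ball or with two half-spaces, so they are more expensive than those of [5].

Several ingredients are borrowed. The inner iteration is mirror-prox [15], with a step size in the manner of Bach and Levy [11] given by the balance equation of Rodomanov et al. [16]. Its averaged inequalities are accuracy certificates in the sense of [17]. The outer step is Haugazeau's [18], in the Banach space form of [19]. The lower bound uses a resisting oracle with small offsets, as in [20]. What we add is the rule that selects the radius of the inner iteration, and the mapping of Lemma 5.

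Section 2 collects preliminaries. Section 3 contains the algorithm and its analysis. Section 4 constructs worst-case examples and compares the bounds.

## 2 Mathematical preliminaries

Let $X$ be a real smooth Banach space with dual $X^*$, and let $B(x,\rho)$ denote a closed ball. Let $C\subseteq X$ be nonempty, closed and convex, and let $F:C\to X^*$. We seek $x\in C$ such that
$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in C.\tag{1}$$
The solution set is denoted by $S$. The *residual* of $u\in C$ is
$$\operatorname{res}(u)=\inf\{\|g\|:\ g\in X^*,\ \langle F(u)-g,y-u\rangle\ge0\ \ \forall y\in C\}.$$

**Definition 1**

(A1) $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$.

(A2) $F$ is *hemicontinuous* if its restriction to every segment of $C$ is weak\* continuous.

(A3) A *modulus* is a nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$, such that $f(t)/t$ is positive and nonincreasing for $t>0$. It may jump at $0$.

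Every modulus satisfies
$$f(s)\min\{1,t/s\}\le f(t)\le f(s)\max\{1,t/s\}\qquad(s>0,\ t\ge0).\tag{2}$$

Let $q\ge2$. The space $X$ is *$q$-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^q$. Such a space is reflexive. For $1<p<\infty$, the space $L_p$ has this property with $q=\max\{p,2\}$. Let $J_q$ be the Gâteaux derivative of $\|\cdot\|^q/q$, let $J=J_2$, and put
$$D(u,x)=\tfrac1q\|u\|^q-\langle J_qx,u\rangle+\big(1-\tfrac1q\big)\|x\|^q .$$
Then $D(u,x)\le2\rho^q$ whenever $\|u\|,\|x\|\le\rho$. For $q=2$, $2D$ is Alber's Lyapunov functional [21].

With the generalized projection $P_C:X^*\to C$ of [21], the method of [4, 5] is
$$\begin{cases}y_n=P_C(Jx_n-\lambda_nF(x_n)),\\ z_n=P_{T_n}(Jx_n-\lambda_nF(y_n)),\\ x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jz_n),\end{cases}$$
where $T_n$ is a half-space containing $C$. Theorem 2 of [5] asserts that $x_n\to P_SJx_0$ for self-adaptive $\lambda_n$, when $q=2$ and $F$ is monotone on $C$ and Lipschitz on $X$.

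We need the following standard facts.

**Lemma 1** ([22]) *If $X$ is smooth and $q$-uniformly convex, there is $c\in(0,1/2]$ such that $D(u,x)\ge c\|u-x\|^q$ for all $u,x\in X$.*

Write $D_x(u,v)=D(u-x,v-x)$. The next lemma is the first-order optimality condition combined with the three-point identity.

**Lemma 2** *Let $M\ge0$, and let $y$ minimize $\langle g,\cdot\rangle+MD_x(\cdot,v)$ on a convex set $E$. Then*
$$\langle g,y-u\rangle\le M\big(D_x(u,v)-D_x(u,y)-D_x(y,v)\big)\qquad\forall u\in E.$$

**Lemma 3** ([1, 23]) *Let $X$ be reflexive, and let $F$ be monotone and hemicontinuous.*

(i) *$S=\{x\in C:\langle F(y),y-x\rangle\ge0\ \forall y\in C\}$. In particular, $S$ is closed and convex.*

(ii) *If, for some $\bar y\in C$, $\langle F(u),u-\bar y\rangle/\|u-\bar y\|\to\infty$ as $\|u\|\to\infty$ in $C$, then $S\neq\emptyset$.*

## 3 Main results

**Assumption 1**

(a) $C$ is a nonempty closed convex subset of a smooth $q$-uniformly convex Banach space $X$.

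(b) $F:C\to X^*$ is monotone, hemicontinuous and bounded on bounded sets.

(c) $S\ne\emptyset$.

Fix $x_0\in X$. Put $h=D(\cdot,x_0)$, and let $x^*$ be the minimizer of $h$ on $S$. For $q=2$ this is the point $P_SJx_0$ of [5]. For $x_0=0$ it is the solution of least norm. We write
$$\Delta(x)=h(x^*)-h(x),\qquad R=\sup\{\|u\|:h(u)\le h(x^*)\},\qquad\Gamma=\|\nabla h(x^*)\|.$$
By Lemma 1, $R<\infty$. Moreover, $h(x^*)\le2R^q$ and $\Gamma\le2R^{q-1}$.

The inner procedure tries to separate a point $x\in C$ from $S$ by a margin $\rho/2$.

**Procedure Cut$(x,\rho)$.** Put $E=C\cap B(x,\rho)$, $v_0=x$ and $M_0=0$. For $k=0,1,\dots$, step $k+1$ computes
$$\begin{aligned}y_k&\in\operatorname*{argmin}_{u\in E}\{\langle F(v_k),u\rangle+M_kD_x(u,v_k)\},\\ v_{k+1}&\in\operatorname*{argmin}_{u\in E}\{\langle F(y_k),u\rangle+M_kD_x(u,v_k)\},\\ M_{k+1}&=M_k+\frac{[p_k-M_k\Xi_k]_+}{\rho^q+\Xi_k},\end{aligned}\tag{3}$$
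where
$$p_k=\langle F(y_k)-F(v_k),y_k-v_{k+1}\rangle,\qquad\Xi_k=D_x(y_k,v_k)+D_x(v_{k+1},y_k).$$
After step $m$, form the affine function
$$\ell_m(u)=\frac1m\sum_{k<m}\langle F(y_k),y_k-u\rangle .$$
If $\ell_m<0$ on $C\cap B(x,\rho/2)$, the run *succeeds* and stops with the *cut* $\ell_m$.

The minimizers exist because $E$ is weakly compact. Each step evaluates $F$ twice. To *update* a point $x$ with a cut $\ell$ means to replace it by
$$x^+=\operatorname{argmin}\{h(u):u\in C,\ \ell(u)\ge0,\ \langle\nabla h(x),u-x\rangle\ge0\}.\tag{4}$$

**Algorithm 1**

(Step 0) Let $x$ minimize $h$ on $C$, and set $N=1$.

(Step 1) Begin a new *stage* with $j=4$.

(Step 2) Put $\rho_j=2^{-j}$ and $N_j=\lfloor\rho_j^{q-1}N\rfloor$. If $N_j=0$, go to Step 4. Otherwise spend exactly $N_j$ steps on the following *work*. Start Cut$(x,\rho_j)$. Whenever a run succeeds, update $x$ with its cut and start a new run at the new point. The last run may remain unfinished.

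(Step 3) Let $\tilde x$ be the centre of a longest run of Step 2, the last run included. As a *test*, run Cut$(\tilde x,8\rho_j)$ for at most $N_j$ steps. If it succeeds, update $x$ with its cut. Otherwise set $j:=j+1$. Return to Step 2.

(Step 4) Set $N:=2N$ and return to Step 1. We also jump to Step 4 as soon as the current stage has used $N$ steps.

Let $x_n$, $n\ge1$, be the current point after $n$ evaluations of $F$. We call $j$ the *level*, and one pass through Steps 2 and 3 a *round*. A round takes at most $2N_j$ steps, and
$$\sum_{j\ge4}2N_j\le N/4.\tag{5}$$

The purpose of the test is to decide when to halve the radius. Under an error bound, a successful test will show that all the preceding work was fast. A failed test will show that the level is no longer needed.

We first describe what an unsuccessful run proves. The last part of the argument is of Brøndsted–Rockafellar type; compare [24].

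**Theorem 1** *Let Assumption 1 hold, let $x\in C$ and $\rho>0$, and suppose that $\|F(u)-F(v)\|\le\psi(\|u-v\|)$ on $C\cap B(x,\rho)$ for a modulus $\psi$.*

(1) *Every $\ell_m$ is nonnegative on $S$. Hence success implies $\operatorname{dist}(x,S)\ge\rho/2$.*

(2) *If Cut$(x,\rho)$ has not succeeded after $m$ steps, there is $u\in C$ with*
$$\|u-x\|\le2\rho,\qquad\operatorname{res}(u)\le\frac{42}{c}\,m^{-1/q}\,\psi(\rho m^{-1/q}).$$

*Proof* Part (1) follows from Lemma 3(i). For (2), apply Lemma 2 to $y_k$ with the test point $v_{k+1}$, and to $v_{k+1}$ with a test point $u\in E$. Adding the results gives
$$\langle F(y_k),y_k-u\rangle\le M_k\big(D_x(u,v_k)-D_x(u,v_{k+1})\big)+p_k-M_k\Xi_k .$$
Since $\Xi_k\le4\rho^q$, (3) yields $p_k-M_k\Xi_k\le5\rho^q(M_{k+1}-M_k)$. The sequence $\{M_k\}$ is nondecreasing and $0\le D_x\le2\rho^q$ on $E\times E$. Summation by parts therefore gives
$$m\,\ell_m(u)\le7\rho^qM_m\qquad\forall u\in E.\tag{6}$$

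Put $s=\rho m^{-1/q}$ and $\bar M=\psi(s)s^{1-q}/c$. Suppose that $M_{k+1}>\max\{M_k,\bar M\}$, and let $t=\max\{\|y_k-v_k\|,\|y_k-v_{k+1}\|\}$. By (3) and Lemma 1,
$$0<(M_{k+1}-M_k)\rho^q=p_k-M_{k+1}\Xi_k\le\psi(t)t-\psi(s)s^{1-q}t^q .$$
By (2), the right side is nonpositive for $t\ge s$. Thus $t<s$, and the right side is at most $\psi(s)s$. It follows that $M_m\le\bar M+m\psi(s)s\rho^{-q}$. Now (6) gives
$$\ell_m\le\varepsilon:=14\psi(s)s/c\quad\text{on }E.$$

As the run has not succeeded, there is $u_0\in C\cap B(x,\rho/2)$ with $\ell_m(u_0)\ge0$. For $w\in C\cap B(x,2\rho)$, the point $(2u_0+w)/3$ lies in $E$. Hence $\ell_m(w)\le3\varepsilon$. Let $\bar y\in E$ be the mean of $y_0,\dots,y_{m-1}$. By monotonicity,
$$\langle F(w),\bar y-w\rangle\le3\varepsilon\qquad\forall w\in C\cap B(x,2\rho).\tag{7}$$

Put $\beta=3\varepsilon/\rho^2$. The mapping $F+\beta J(\cdot-\bar y)$ is monotone, hemicontinuous and coercive. By Lemma 3(ii), its variational inequality on $C$ has a solution $u$. This point satisfies
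$$\operatorname{res}(u)\le\beta\|u-\bar y\|,\qquad\langle F(u),\bar y-u\rangle\ge\beta\|u-\bar y\|^2 .$$
Suppose that $\|u-\bar y\|>\rho$. Take $w$ on the segment $[\bar y,u]$ with $\|w-\bar y\|=\rho$. Monotonicity gives $\langle F(w),\bar y-u\rangle\ge\langle F(u),\bar y-u\rangle$, and so
$$\langle F(w),\bar y-w\rangle\ge\beta\rho\|u-\bar y\|>3\varepsilon .$$
This contradicts (7). Therefore $\|u-\bar y\|\le\rho$, which gives $\|u-x\|\le2\rho$ and $\operatorname{res}(u)\le3\varepsilon/\rho$. ∎

**Lemma 4** *Under Assumption 1, Algorithm 1 is well defined. Every current point $x$ satisfies $\|x\|\le R$ and*
$$c\|x-x^*\|^q\le\Delta(x)\le\langle\nabla h(x^*),x^*-x\rangle\le\Gamma\operatorname{dist}(x,S).\tag{8}$$
*No update increases $\Delta$. An update of $x$ with a cut from Cut$(x,\rho)$ decreases $\Delta$ by at least $c(\rho/2)^q$.*

*Proof* We claim that $\langle\nabla h(x),u-x\rangle\ge0$ for all $u\in S$. This holds after Step 0. If it holds for $x$, the closed convex set in (4) contains $S$. Then $x^+$ exists, and its optimality condition proves the claim for $x^+$.

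For all $u$ we have
$$h(u)-h(x)=D(u,x)+\langle\nabla h(x),u-x\rangle .$$
Taking $u=x^*$ gives the first inequality in (8), and hence $\|x\|\le R$. Taking $u=x^+$ gives $\Delta(x)-\Delta(x^+)\ge c\|x^+-x\|^q$. If the cut comes from Cut$(x,\rho)$, then $\|x^+-x\|>\rho/2$.

The second inequality in (8) is convexity of $h$. The third holds because $\langle\nabla h(x^*),x^*-x\rangle\le\langle\nabla h(x^*),u-x\rangle$ for every $u\in S$. ∎

All radii are at most $1/2$. Thus all evaluation points, and the points supplied by Theorem 1(2), lie in
$$Z=C\cap B(0,R+1).$$

**Theorem 2** *Under Assumption 1, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $x^*$.*

*Proof* By Lemma 4, $\Delta(x_n)$ decreases to some $\Delta_\infty\ge0$, and it suffices to show that $\Delta_\infty=0$. Suppose not, and choose $i\ge4$ with $2\Gamma\rho_i<\Delta_\infty$.

We claim that there is $m$ such that Cut$(x,\rho_i)$ succeeds within $m$ steps at every current point $x$. Since $F$ is bounded on $Z$, Theorem 1 applies with $\psi$ constant on $(0,\infty)$. If the claim fails, we obtain current points $x^{(m)}$ and points $u_m\in Z$ with
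$$\|u_m-x^{(m)}\|\le2\rho_i,\qquad\operatorname{res}(u_m)\to0 .$$
Along a subsequence, $u_m\rightharpoonup\bar u\in C$. For $y\in C$,
$$\langle F(y),y-u_m\rangle\ge\langle F(u_m),y-u_m\rangle\ge-\operatorname{res}(u_m)\|y-u_m\|.$$
Hence $\bar u\in S$ by Lemma 3(i). By (8),
$$\Delta_\infty\le2\Gamma\rho_i+\langle\nabla h(x^*),x^*-u_m\rangle .$$
The last term tends to $\langle\nabla h(x^*),x^*-\bar u\rangle\le0$ along the subsequence. This contradicts the choice of $i$ and proves the claim.

By Lemma 4, only finitely many working runs at levels $j\le i$ succeed in the whole course of the algorithm. After the last of them, $\tilde x$ is the current point in every test at these levels. Hence only finitely many of these tests succeed as well.

In all late stages, therefore, each level $j\le i$ consists of one round without any success. By (5), these rounds are completed within the stage. For large $N$ we have $N_i\ge m$, so the working run at level $i$ succeeds. This is a contradiction. ∎

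To obtain a rate, we consider moduli $\psi$ and $\omega$ such that, for $u,v\in Z$,
$$\|F(u)-F(v)\|\le\psi(\|u-v\|),\qquad\min\{1,\operatorname{dist}(u,S)\}\le\omega(\operatorname{res}(u)).\tag{9}$$
The second condition is the error bound.

**Theorem 3** *Let Assumption 1 and (9) hold. There is a constant $K$, depending only on $q$, $c$ and an upper bound for $R$, with the following property. If $\eta\in(0,1/16]$ and $\sigma\ge1$ satisfy*
$$\omega\big(\psi(\eta/\sigma)/\sigma\big)\le\eta,\tag{10}$$
*then the iterates of Algorithm 1 satisfy*
$$\|x_n-x^*\|\le K\eta^{1/q}\qquad\text{for all }n\ge K\sigma^q\eta^{1-q}.$$

*Proof* Put $m=\lceil(42\sigma/c)^q\rceil$. Let $x$ be a current point and let $\eta\le\rho\le1/2$. We first show that
$$\text{if Cut}(x,\rho)\text{ has not succeeded after }m\text{ steps, then }\operatorname{dist}(x,S)\le3\rho.\tag{11}$$
The point $u$ of Theorem 1(2) satisfies
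$$\operatorname{res}(u)\le\frac{\psi(\rho/\sigma)}{\sigma}\le\frac\rho\eta\cdot\frac{\psi(\eta/\sigma)}{\sigma}.$$
By (2) and (10), $\omega(\operatorname{res}(u))\le\rho<1$. Thus $\operatorname{dist}(u,S)\le\rho$, and (11) follows.

Let $i\ge4$ be the largest index with $\rho_i\ge\eta$. Put
$$K_1=\max\{16h(x^*),48\Gamma\},\qquad N_*=\max\{2,\,2^{q+4}K_1/c\}\,m\,\eta^{1-q}.$$
Consider the first stage with $N\ge N_*$. In this stage $N_j\ge2m$ for $4\le j\le i$. We ignore the limit of $N$ steps for the moment and count the steps spent on these levels.

*Failed tests.* Level $j$ ends with a failed test. By (11), $\operatorname{dist}(\tilde x,S)\le24\rho_j$. Since $\Delta$ does not increase, (8) shows that at the end of the level
$$\Delta(x)\le\Delta(\tilde x)\le24\Gamma\rho_j.\tag{12}$$
Also $\Delta\le h(x^*)$ at all times. Consequently, each level $j\le i$ starts with $\Delta\le K_1\rho_j$.

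*Successful tests.* If a test at level $j$ succeeds, then $\operatorname{dist}(\tilde x,S)\ge4\rho_j$. By (11), the working run at $\tilde x$ had at most $m$ steps. It was a longest run, so every working run of this round had at most $m$ steps. The round therefore contained at least
$$N_j/m-1\ge N_j/(2m)$$
successful working runs. Each of them decreased $\Delta$ by at least $c(\rho_j/2)^q$. Hence the number $k_j$ of such rounds satisfies
$$k_jN_j\le2^{q+1}c^{-1}K_1m\,\rho_j^{1-q}.$$

Level $j$ takes at most $2(k_j+1)N_j$ steps, and $\sum_{j\le i}\rho_j^{1-q}\le2\eta^{1-q}$. By (5), the levels $4,\dots,i$ together take at most
$$2^{q+3}c^{-1}K_1m\,\eta^{1-q}+N/4\le3N/4$$
steps. They are therefore completed within the stage.

Since $\rho_i<2\eta$, (8) and (12) give $c\|x-x^*\|^q\le48\Gamma\eta$ from then on. Finally, $N<2N_*$, and all stages up to this one use at most $4N<8N_*$ evaluations. ∎

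**Corollary 1** *Let Assumption 1 hold. Suppose that (9) holds with $\psi(t)=Lt^\nu$ and $\omega(t)=\lambda t^\theta$ for $t>0$, where $0\le\nu\le1$ and $0<\theta\le1$. Then*
$$\|x_n-x^*\|=O(n^{-\varkappa}),\qquad\varkappa=\frac{\theta(1+\nu)}{q\,(q+\theta(q-1-\nu))}.$$

*Proof* Condition (10) holds with
$$\sigma^{1+\nu}=\max\{1,L\lambda^{1/\theta}\}\,\eta^{\nu-1/\theta}\ge1 .$$
Then $\sigma^q\eta^{1-q}$ is a constant multiple of $\eta^{-1/(q\varkappa)}$, and Theorem 3 applies. ∎

## 4 Worst-case examples and comparison

In this section $x_0=0$. We say that $X$ has *property $(P_q)$* if there is $\gamma\ge1$ with the following property. For every $d$ and every $\varepsilon>0$ there are linear maps $U:\ell_q^d\to X$ and $V:X\to\ell_q^d$ such that
$$VU=I,\qquad\|e\|_q\le\|Ue\|\le(1+\varepsilon)\|e\|_q,\qquad\|V\|\le\gamma.\tag{13}$$

The spaces $\ell_q$ and $L_q[0,1]$ have $(P_q)$ with $\gamma=1$.

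Every infinite-dimensional uniformly convex space has $(P_2)$. Indeed, such a space is $K$-convex [25]. By [26], there are then $\gamma$ and, for all $m$, maps $U_m:\ell_2^m\to X$ and $V_m:X\to\ell_2^m$ with $V_mU_m=I$ and $\|U_m\|\|V_m\|\le\gamma$. By Dvoretzky's theorem [27], for large $m$ the range of $U_m$ contains a subspace $(1+\varepsilon)$-isomorphic to $\ell_2^d$. This subspace is the range of a projection $U_mPV_m$ with $P$ orthogonal, which gives (13).

Let $\mathcal P(\psi,\omega)$ be the class of problems in $X$ that satisfy Assumption 1, have $\|x^*\|\le2$, and satisfy (9) on all of $C$. On this class the constant of Theorem 3 depends only on $X$ and $q$.

A *deterministic method with $n$ evaluations* chooses $n$ points successively, receives the values of $F$ there, and outputs $\hat x\in X$. It may know $C$, $\psi$, $\omega$ and $n$, and its other computations are unrestricted.

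**Theorem 4** *Let $X$ be smooth and $q$-uniformly convex, with property $(P_q)$. There are $A,\kappa>0$, depending only on $q$ and $\gamma$, such that the following holds. Let $\psi,\omega$ be moduli with $\omega(\psi(1))\ge A$. Let $\eta\in(0,1]$, $\sigma\ge1$ and $n\ge1$ satisfy*
$$\omega\big(\psi(\eta/\sigma)/\sigma\big)\ge\eta,\qquad n\,\log^{q/2-1}(1+4n)\le\kappa\,\sigma^q\eta^{1-q}.\tag{14}$$
*Then every deterministic method with $n$ evaluations has $\|\hat x-x^*\|\ge\kappa\eta^{1/q}$ on some problem in $\mathcal P(\psi,\omega)$.*

The proof needs a monotone mapping that is Lipschitz from $\ell_q$ to its dual and reveals only one coordinate at a time. Put
$$N=2n,\quad\zeta=\frac1{2N},\quad r=\frac q{q-1},\quad b=\frac{2-r}r=1-\frac2q,\quad a=\frac{r-1}{2\log^b(1+2N)}\le1 .$$
Write $|y|=\sum_ky_k$, and let $Y=\{y\in\mathbb R^N_+:|y|\le1\}$.

**Lemma 5** *There is a map $v\mapsto y(v)$ from $\mathbb R^N$ to $Y$ with the following properties.*

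(i) *For $y=y(v)$ and $y'=y(v')$,*
$$\langle y-y',v-v'\rangle\ge(|y|-|y'|)^2+a\|y-y'\|_r^2 .$$

(ii) *$y(v)=0$ if $v\le0$, and always $4|y(v)|\ge\min\{1,\max_kv_k\}$.*

(iii) *If $v_j\le v_k-\zeta$ for all $j>k$, then $y_j(v)=0$ for all $j>k$.*

*Proof* For $y\in\mathbb R^N_+$ define
$$T_k=\sum_{j\ge k}y_j^r,\qquad W_k=T_k^b+\zeta T_1^b,\qquad\Phi_k(y)=W_ky_k^{r-1}+y_k+2\sum_{j<k}y_j,$$
where $T_k^0=1$. The map $\Phi$ is continuous.

Let all $y_k$ be positive and let $d\in\mathbb R^N$. Put $u_k=r\sum_{j\ge k}y_j^{r-1}d_j$ and $u_{N+1}=0$. Differentiation gives
$$\begin{aligned}\langle\Phi'(y)d,d\rangle={}&(r-1)\sum_kW_ky_k^{r-2}d_k^2+\frac br\sum_kT_k^{b-1}u_k(u_k-u_{k+1})\\&+\frac{\zeta b}rT_1^{b-1}u_1^2+\Big(\sum_kd_k\Big)^2 .\end{aligned}$$
We have $u_k(u_k-u_{k+1})\ge(u_k^2-u_{k+1}^2)/2$. The weights $T_k^{b-1}$ are nondecreasing in $k$, because $b<1$. Summation by parts shows that the second sum is nonnegative.

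If $q>2$, Hölder's inequality gives
$$\|d\|_r^2\le\Big(\sum_kW_ky_k^{r-2}d_k^2\Big)\Big(\sum_ky_k^rW_k^{-1/b}\Big)^b .$$
Moreover, with $T_{N+1}=0$,
$$\sum_ky_k^rW_k^{-1/b}\le\sum_k\frac{T_k-T_{k+1}}{T_k+\zeta^{1/b}T_1}\le\log(1+\zeta^{-1/b})\le\frac{\log(1+2N)}b .$$
Since $b^{-b}\le2$, we obtain
$$\langle\Phi'(y)d,d\rangle\ge a\|d\|_r^2+\Big(\sum_kd_k\Big)^2 .$$
For $q=2$ this inequality is immediate. Integration along segments and continuity give, on $\mathbb R^N_+$,
$$\langle\Phi(y)-\Phi(y'),y-y'\rangle\ge(|y|-|y'|)^2+a\|y-y'\|_r^2 .$$

Let $y(v)$ be the unique solution of the variational inequality for $\Phi-v$ on $Y$. Then (i) follows from the last display. A point $y\in Y$ equals $y(v)$ exactly when there is $\xi\ge0$ such that
$$\xi(1-|y|)=0,\qquad\Phi_k(y)-v_k+\xi\ge0\ \text{ for all }k,\text{ with equality if }y_k>0.\tag{15}$$

If $v\le0$, then $y=0$ satisfies (15). If $|y(v)|<1$, then $\xi=0$, and so
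$$v_k\le\Phi_k(y)\le2\|y\|_r+2|y|\le4|y|.$$
This proves (ii).

For (iii), let $y$ solve the variational inequality on the face $\{y_j=0,\ j>k\}$ of $Y$, with multiplier $\xi$. On this face $T_k=y_k^r$, so $W_ky_k^{r-1}\le y_k+\zeta$. Hence, for $j>k$,
$$\Phi_k(y)\le2|y|+\zeta=\Phi_j(y)+\zeta .$$
It follows that $\Phi_j(y)-v_j\ge\Phi_k(y)-v_k\ge-\xi$. Thus $y$ satisfies (15), and $y=y(v)$. ∎

*Proof of Theorem 4* Take $A=60q\gamma^2$. Replace $\eta$ by $\eta/A$ and $\sigma$ by $\max\{1,\sigma/A\}$. For the new values,
$$\omega(\beta)\ge A\eta,\qquad\text{where }\beta=\psi(\eta/\sigma)/\sigma.\tag{16}$$
If the old $\sigma$ was at least $A$, this follows from (14). Otherwise it follows from (2) and $\omega(\psi(1))\ge A$.

The replacement decreases $\sigma^q\eta^{1-q}$ by at most the factor $A$. Define $\tau>0$ by $\tau^q=N\eta^{q-1}$. If $\kappa$ is small enough in terms of $q$ and $\gamma$, then (14) gives
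$$\tau^2\le a\sigma^2.\tag{17}$$

*The model problem.* Write points of $\ell_q^{1+N}$ as $z=(t,w)$, and let $e_0=(1,0)$. Put
$$v_k(z)=1-k\zeta-\frac{t-1+\tau w_k}{\eta},\qquad g(z)=(e_0-z)_+,$$
where the positive part is taken coordinatewise. With $y=y(v(z))$, define
$$G_1(z)=-(|y|,\tau y),\qquad G_2(z)=-\frac{Jg(z)}{\max\{1,\|g(z)\|_q\}},\qquad G=\beta G_1+\psi(1)G_2 .$$

By Lemma 5(i) and (17),
$$\langle G_1(z)-G_1(z'),z-z'\rangle=\eta\langle y-y',v-v'\rangle\ge\frac\eta{2\sigma^2}\|G_1(z)-G_1(z')\|_r^2 .$$
Thus $G_1$ is monotone and $2\sigma^2/\eta$-Lipschitz. Also $\|G_1\|_r\le2\sigma$. By (2) with $s=\eta/\sigma$, the mapping $\beta G_1$ has the modulus of continuity $4\psi$.

The mapping $G_2$ is the gradient of the Huber function of $\|g(z)\|_q$. This function is convex, so $G_2$ is monotone. Its norm is $\min\{1,\|g(z)\|_q\}$. It is $2(q-1)$-Lipschitz, because $J$ is $(q-1)$-Lipschitz on $\ell_q$ and the radial retraction onto the unit ball is $2$-Lipschitz. Altogether, $G$ is monotone and
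$$\|G(z)-G(z')\|_r\le3q\,\psi(\|z-z'\|_q).\tag{18}$$

*The error bound.* All coordinates of $G_1$ and $G_2$ are nonpositive. Therefore
$$\|G(z)\|_r\ge\max\big\{\beta|y|,\ \psi(1)\min\{1,\|g(z)\|_q\}\big\}.$$
By Lemma 5(ii), the zero set of $G$ is
$$S_0=\{z:\ t\ge1,\ w\ge0,\ v(z)\le0\}.$$
The point $z+g(z)$ has $t\ge1$, $w\ge0$ and $v_k(z+g(z))\le\min\{1,v_k(z)\}$. By Lemma 5(ii), adding $4\eta|y|e_0$ moves it into $S_0$. Using (2), (16) and $\omega(\psi(1))\ge A$, we obtain
$$\min\{1,\operatorname{dist}(z,S_0)\}\le\min\{1,\|g(z)\|_q\}+4\eta|y|\le\frac5A\,\omega(\|G(z)\|_r).\tag{19}$$

*The solution of least norm.* Let $z^*=(1,w^*)\in S_0$, where $w_k^*=\eta(1-k\zeta)/\tau$. Every $z\in S_0$ satisfies $w_k-w_k^*\ge-(t-1)/\tau$. Hence
$$\langle J_qz^*,z-z^*\rangle\ge(t-1)\big(1-N\eta^{q-1}\tau^{-q}\big)=0 .$$
So $z^*$ is the point of least norm in $S_0$. Moreover, $\|z^*\|_q^q\le1+\eta\le2$ and $w_k^*\ge\eta/(2\tau)$.

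*Embedding into $X$.* Let $d=1+N(n+2)$. Split $\ell_q^d$ into one coordinate and $N$ blocks of dimension $n+2$. Let $f_k$ be a norm-one functional on the $k$th block, to be chosen below. Define $Q:\ell_q^d\to\ell_q^{1+N}$ by keeping the first coordinate and applying $f_k$ to the $k$th block. Then $\|Q\|=1$, the adjoint $Q^*$ is an isometry, and $Q$ has a linear isometric right inverse. The point $e^*$ of least norm in $Q^{-1}(S_0)$ is the image of $z^*$ under this inverse.

Take $U,V$ from (13), with $\varepsilon\le1/3$, and set
$$C=U(\ell_q^d),\qquad F=\frac1{3q\gamma^2}V^*Q^*G\,QV .$$
The set $C$ does not depend on the $f_k$. The mapping $F$ is monotone and Lipschitz, and by (18) and (2) it has the modulus $\psi$. Since $C$ is a subspace, $S=U(Q^{-1}(S_0))$ and
$$\|G(Qe)\|_r\le6q\gamma^2\operatorname{res}(Ue).$$
Now (19) gives
$$\min\{1,\operatorname{dist}(Ue,S)\}\le\frac{60q\gamma^2}A\,\omega(\operatorname{res}(Ue))=\omega(\operatorname{res}(Ue)).$$
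Also $\|x^*\|\le\|Ue^*\|\le2$. Thus the problem belongs to $\mathcal P(\psi,\omega)$.

The point $Vx^*$ lies in the convex set $Q^{-1}(S_0)$, and $\|Vx^*\|_q\le(1+\varepsilon)\|e^*\|_q$. By the uniform convexity of $\ell_q$, we can fix $\varepsilon$, depending only on $q$ and $\eta$, so that
$$\|Vx^*-e^*\|_q\le\eta^{1/q}/6.\tag{20}$$

*The resisting oracle.* When the method presents its $k$th point $x^k$, choose $f_k$ to vanish on the $k$th blocks of $Vx^1,\dots,Vx^k$. After the output, choose each $f_j$, $j>n$, to vanish on the $j$th blocks of $Vx^1,\dots,Vx^n,V\hat x$. These choices are possible because the blocks have dimension $n+2$.

The point $z=QVx^k$ then has $w_j=0$ for $j\ge k$. By Lemma 5(iii) and the form of $G_2$, the coordinates $j>k$ of $G(z)$ vanish. Hence $F(x^k)$ is determined by $f_1,\dots,f_k$, and all answers agree with the final mapping $F$.

The last $n$ coordinates of $QV\hat x$ are zero. Therefore
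$$\|V\hat x-e^*\|_q\ge\|QV\hat x-z^*\|_q\ge n^{1/q}\frac\eta{2\tau}=\frac12\Big(\frac\eta2\Big)^{1/q}\ge\frac{\eta^{1/q}}3 .$$
With (20), this yields $\|\hat x-x^*\|\ge\eta^{1/q}/(6\gamma)$. Returning to the original $\eta$ and decreasing $\kappa$ if necessary completes the proof. ∎

When equality holds in (10) and $\omega(\psi(1))\ge A$, Theorems 3 and 4 both apply. The worst-case number of evaluations needed for an error of order $\eta^{1/q}$ is then of order $\sigma^q\eta^{1-q}$. For $q>2$ the lower bound is smaller by a logarithmic factor.

**Example 4.1** Let $X$ be as in Theorem 4. Take the power moduli of Corollary 1, with $\lambda L^\theta\ge A$. The first condition in (14) holds for $\sigma^{1+\nu}=\eta^{\nu-1/\theta}$. Hence, for some $\kappa'>0$, every deterministic method has worst-case error at least
$$\kappa'\big(n\log^{q/2-1}(1+4n)\big)^{-\varkappa}.$$
So the exponent of Corollary 1 cannot be increased. Table 1 lists its values for $L_p[0,1]$.

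**Table 1** The optimal exponent $\varkappa$ in $L_p[0,1]$ under an error bound of exponent $\theta$

| Mapping | $1<p\le2$ | $2<p<\infty$ |
|---|---|---|
| Lipschitz | $\dfrac\theta2$ | $\dfrac{2\theta}{p(p+\theta(p-2))}$ |
| $\nu$-Hölder | $\dfrac{\theta(1+\nu)}{4+2\theta(1-\nu)}$ | $\dfrac{\theta(1+\nu)}{p(p+\theta(p-1-\nu))}$ |
| Bounded | $\dfrac\theta{4+2\theta}$ | $\dfrac\theta{p(p+\theta(p-1))}$ |

## 5 Conclusions

For solvable monotone variational inequalities in smooth $q$-uniformly convex spaces, Algorithm 1 converges strongly whenever the mapping is hemicontinuous and bounded on bounded sets. For $q=2$ its limit is that of [5]. Under an error bound it attains the rate of Theorem 3 without knowing either modulus. For normalized moduli and spaces with property $(P_q)$, this rate is optimal among deterministic methods, up to constants for $q=2$ and up to a logarithm for $q>2$.

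We have not removed this logarithm, and we have not treated randomized methods. Our bounds count evaluations of $F$ only, and not the cost of the convex subproblems.

## References

1. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
2. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Cai, G., Gibali, A., Iyiola, O.S., Shehu, Y.: A new double-projection method for solving variational inequalities in Banach spaces. J. Optim. Theory Appl. **178**, 219–239 (2018)
5. Ma, F.: A subgradient extragradient algorithm for solving monotone variational inequalities in Banach spaces. J. Inequal. Appl. **2020**, 26 (2020)
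6. Ma, F., Yang, J., Yin, M.: A strong convergence theorem for solving pseudo-monotone variational inequalities and fixed point problems using subgradient extragradient method in Banach spaces. AIMS Math. **7**, 5015–5028 (2022)
7. Iusem, A.N., Nasri, M.: Korpelevich's method for variational inequality problems in Banach spaces. J. Glob. Optim. **50**, 59–76 (2011)
8. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872 (2020)
9. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proc. ICML (2021)
10. Chen, Z.: A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905 (2026)
11. Bach, F., Levy, K.Y.: A universal algorithm for variational inequalities adaptive to smoothness and noise. In: Proc. COLT (2019)
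12. Chakraborty, A., Rodomanov, A., Stich, S.U., Nedić, A.: Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407 (2026)
13. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791 (2025)
14. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
15. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
16. Rodomanov, A., Kavis, A., Wu, Y., Antonakopoulos, K., Cevher, V.: Universal gradient methods for stochastic convex optimization. In: Proc. ICML (2024)
17. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
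18. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
19. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2002)
20. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1–14 (2015)
21. Alber, Y.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Dekker, New York (1996)
22. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
23. Browder, F.E.: Nonlinear monotone operators and convex sets in Banach spaces. Bull. Am. Math. Soc. **71**, 780–785 (1965)
24. Burachik, R.S., Svaiter, B.F.: $\varepsilon$-enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. **7**, 117–132 (1999)
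25. Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. Math. **115**, 375–392 (1982)
26. Figiel, T., Tomczak-Jaegermann, N.: Projections onto Hilbertian subspaces of Banach spaces. Isr. J. Math. **33**, 155–171 (1979)
27. Milman, V.D., Schechtman, G.: Asymptotic Theory of Finite Dimensional Normed Spaces. Springer, Berlin (1986)
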